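\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}

\title{A short proof of the error estimate for the deep FBSDE method for coupled FBSDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a posteriori error estimate of Wang, Wang, Li, Gao and Fu for a deep learning approximation of coupled forward-backward stochastic differential equations with jumps (FBSDEJs). The proof rests on one energy estimate in continuous time. It uses no backward Euler scheme, no Markovian iteration, no decoupling field and no path regularity of the control process. It also gives more than the original statement: the term $h^{1-\epsilon}$ is replaced by $h$ without any smoothness or invertibility condition, and the error of the whole jump integrand is controlled.
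\end{abstract}

\begin{keywords}
forward-backward stochastic differential equations with jumps, deep learning, a posteriori error estimates, stability
\end{keywords}

\begin{AMS}
60H35, 65C30, 60H10, 65M15
\end{AMS}

\section{Introduction} This paper aims to prove, by elementary means, the main theorem of Wang, Wang, Li, Gao and Fu \cite[Theorem 3.1]{W23}. That theorem bounds the squared error of a deep learning scheme for weakly coupled FBSDEJs by $C(h^{1-\epsilon}+J)$, where $h$ is the step size and $J$ is the training loss. It allows $\epsilon=0$ if the coefficients are smooth or the jump coefficient satisfies an invertibility condition.

FBSDEJs represent the solutions of parabolic integro-differential equations \cite{BBP}, and so make these equations accessible in high dimension to the deep BSDE method of E, Han and Jentzen \cite{EHJ}. For coupled equations without jumps, Han and Long \cite{HL} showed that the loss controls the error. They compare the output of the networks with a backward Euler scheme, whose convergence is due to Bender and Zhang \cite{BZ}. The proof in \cite{W23} takes the same route. It constructs the backward scheme by Markovian iteration, bounds the Lipschitz and growth constants of the iterates, passes to a decoupling field, applies the discretization theorem of Bouchard and Elie \cite{BE}, and ends with a discrete stability estimate. The loss of $\epsilon$ enters through the regularity of the control process in \cite{BE}.

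A backward scheme is also the intermediate object for Gnoatto, Oberpriller and Picarelli \cite{GOP}, who treat decoupled equations with jumps. The same holds for the residual estimates begun by Bender and Steiner \cite{BS}, extended to monotone fully coupled systems by Reisinger, Stockinger and Zhang \cite{RSZ}, and to such systems with jumps by Feng and Garry \cite{FG}. In the last two papers, the bound on the continuous-time error contains a path regularity modulus of the exact solution.

Other authors argue in continuous time. Jiang and Li \cite{JL} prove a continuous-time estimate and transfer it to the Euler scheme. A continuous-time bound with jumps, due to Meherrem, Guluzada and \c Cetin, is described in \cite[\S1.1]{FG}. The work closest to ours is that of X.~Zhang \cite{Z1}; see also \cite{Z2}. For Brownian equations he interpolates the numerical solution, regards it as the solution of a perturbed equation, and applies continuous-time stability. We adopt this plan. However, \cite[Theorem 3.2]{Z1} assumes a mesh-independent bound on the second moments of the computed states and controls, and its constant depends on that bound. No such bound is available under the hypotheses of \cite{W23}.

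Two short arguments remove the need for it. First, the squared residual of the interpolant is at most $2J+ChK$, where $K$ is a \emph{time-integrated} second moment of the numerical solution. Since $K$ is bounded by the error itself plus a constant, the term $hK$ can be absorbed. Second, between grid points we use the time regularity of the exact state instead of the numerical one. This regularity follows from the stability estimate by restarting the equation. As a result, one energy estimate yields existence, the a priori bound, time regularity and the error bound. Beyond It\^o's formula, the only result from stochastic analysis that we quote is the solvability of decoupled Lipschitz equations.

Section 2 recalls the equations and the scheme, and Section 3 states the assumptions and the theorem. Stability is proved in Section 4, the residual is estimated in Section 5, and the two are combined in Section 6. Section 7 contains closing comments.

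\section{The deep learning-based scheme for coupled FBSDEJs} This section fixes a notation in which the Brownian and the jump terms are handled together.

\subsection{Coupled FBSDEJs} Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure with marks in $E=\R^d\setminus\{0\}$ and compensator $\lambda(de)dt$, where $\lambda$ is $\sigma$-finite, and let $\tilde\mu$ be the compensated measure. The filtration $(\mathcal F_t)$ is generated by $W$, $\mu$ and an independent $\sigma$-field $\mathcal F_0$ containing the null sets. Matrices carry the Frobenius norm, and $|\cdot|_\lambda$ is the norm of $L^2(\lambda)$. Given $\xi\in L^2(\mathcal F_0;\R^d)$ and $\gamma\in L^2(\lambda)$, consider
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_t&=b(t,X_t,Y_t)dt+\sigma(t,X_t,Y_t)dW_t+\int_E\beta(t,X_t,Y_t,e)\tilde\mu(de,dt),\\
dY_t&=-f(t,X_t,Y_t,Z_t,\Gamma_t)dt+Z_tdW_t+\int_EU_t(e)\tilde\mu(de,dt),\\
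X_0&=\xi,\qquad Y_T=g(X_T),\qquad \Gamma_t=\int_EU_t\gamma\,d\lambda .
\end{aligned}\right.
\end{equation}
Here $X_t\in\R^d$, $Y_t\in\R$, and the coefficients are deterministic and measurable. In integrands, c\`adl\`ag processes always stand for their left limits.

Let $H$ be the Hilbert space $\R^d\times L^2(\lambda)$, with norm $|v|^2=|z|^2+|u|_\lambda^2$ for $v=(z,u)$. We write
\[
v\,dM_t=z\,dW_t+\int_Eu(e)\tilde\mu(de,dt),\qquad
F(t,x,y,v)=f\Big(t,x,y,z,\int_Eu\gamma\,d\lambda\Big).
\]
Put $V=(Z,U)\in H$ and, row by row, $\Sigma=(\sigma,\beta)\in H^d$. Then the two equations in \eqref{fbsde} read $dX=b\,dt+\Sigma\,dM$ and $dY=-F\,dt+V\,dM$.

An \emph{It\^o process} is a process $S_t=S_0+\int_0^ta_s\,ds+\int_0^tv_s\,dM_s$ with $S_0\in L^2(\mathcal F_0)$ and with $a,v$ predictable and square integrable on $[0,T]\times\Omega$. By a solution we always mean a triple $\Theta=(X,Y,V)$ in which $X$ and $Y$ are It\^o processes. It\^o's formula and isometry give
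\begin{align}
\E|S_t|^2&=\E|S_0|^2+\int_0^t\E\big(2S_s\cdot a_s+|v_s|^2\big)ds,\label{ito}\\
\E|S_t-S_s|^2&\le2\int_s^t\E\big((t-s)|a_\tau|^2+|v_\tau|^2\big)d\tau .\label{incr}
\end{align}

We use the following classical fact \cite{Situ,TL,BBP}. Let $b'(t,x)$, $\Sigma'(t,x)$ and $F'(t,y,v)$ be predictable random coefficients, uniformly Lipschitz in $x$ and in $(y,v)$, whose values at the origin are square integrable on $[0,T]\times\Omega$. Let $\zeta\in L^2(\mathcal F_T)$. Then each of the equations
\begin{equation}\label{classical}
\begin{aligned}
dX_t&=b'(t,X_t)dt+\Sigma'(t,X_t)dM_t,& X_0&=\xi,\\
dY_t&=-F'(t,Y_t,V_t)dt+V_tdM_t,& Y_T&=\zeta
\end{aligned}
\end{equation}
has a unique solution. A nontrivial $\mathcal F_0$ makes no difference here. The martingale representation behind the second assertion extends to it, because products of a bounded $\mathcal F_0$-measurable variable and a square integrable functional of $(W,\mu)$ span a dense subspace of $L^2(\mathcal F_T)$.

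\subsection{The scheme} Take a partition $0=t_0<\dots<t_N=T$, with $\Delta t_n=t_{n+1}-t_n$ and $h=\max_n\Delta t_n$. Let $\mathcal A$, $\mathcal B_n$ and $\mathcal C_n$ be the functions realized by the networks, with values in $\R$, $\R^d$ and $L^2(\lambda)$. The scheme of \cite{W23} starts from $X^\pi_0=\xi$, $Y_0^\pi=\mathcal A(\xi)$ and computes
\begin{equation}\label{scheme}
\left\{\begin{aligned}
V_n^\pi&=(Z_n^\pi,U_n^\pi)=\big(\mathcal B_n(X_n^\pi,Y_n^\pi),\,\mathcal C_n(X_n^\pi,Y_n^\pi)\big),\\
X_{n+1}^\pi&=X_n^\pi+b(t_n,X_n^\pi,Y_n^\pi)\Delta t_n+\int_{t_n}^{t_{n+1}}\Sigma(t_n,X_n^\pi,Y_n^\pi)\,dM_t,\\
Y_{n+1}^\pi&=Y_n^\pi-F(t_n,X_n^\pi,Y_{n+\iota}^\pi,V_n^\pi)\Delta t_n+\int_{t_n}^{t_{n+1}}V_n^\pi\,dM_t .
\end{aligned}\right.
\end{equation}
The main scheme in \cite{W23} has $\iota=1$, and $\iota=0$ is mentioned there as a variant. We treat both. Put $\Gamma_n^\pi=\int_EU_n^\pi\gamma\,d\lambda$. The loss is
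\[
J=\E|g(X_N^\pi)-Y_N^\pi|^2 .
\]

\section{Assumptions and main results} In the first assumption, $\delta$ denotes the difference between two arguments, or between the corresponding values of a coefficient at the same time $t$.

\begin{assumption}
There are constants $k_1,k_2\in\R$ and nonnegative constants $b_x,b_y,\dots,g_x,\Lambda$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $\delta x\cdot\delta b\le k_1|\delta x|^2$ when only $x$ varies, and $\delta y\,\delta f\le k_2|\delta y|^2$ when only $y$ varies.
\item[\rm(ii)] With $w$ denoting the last argument of $f$,
\begin{gather*}
|\delta b|^2\le b_x|\delta x|^2+b_y|\delta y|^2,\qquad
|\delta\sigma|^2\le\sigma_x|\delta x|^2+\sigma_y|\delta y|^2,\\
|\delta\beta|_\lambda^2\le\beta_x|\delta x|^2+\beta_y|\delta y|^2,\qquad
|\delta g|^2\le g_x|\delta x|^2,\\
|\delta f|^2\le f_x|\delta x|^2+f_y|\delta y|^2+f_z|\delta z|^2+f_\Gamma|\delta w|^2 .
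\end{gather*}
\item[\rm(iii)] $|b(t,0,0)|+|\Sigma(t,0,0)|+|F(t,0,0,0)|+|g(0)|\le\Lambda$ for all $t$.
\end{enumerate}
\end{assumption}

\begin{assumption}
The functions $b$, $\Sigma$ and $f$ are $\frac12$-H\"older in $t$ with constant $\Lambda$, uniformly in the other variables.
\end{assumption}

By the Cauchy--Schwarz inequality,
\[
|\delta F|^2\le f_x|\delta x|^2+f_y|\delta y|^2+f_v|\delta v|^2,\qquad f_v:=\max\{f_z,|\gamma|_\lambda^2f_\Gamma\}.
\]
To measure the strength of the coupling, we define for $\alpha_1>0$ and $\alpha_2>f_v$
\begin{gather*}
a=2k_1+\alpha_1+\sigma_x+\beta_x,\qquad c=2k_2+\alpha_2,\qquad
p=\frac{b_y}{\alpha_1}+\sigma_y+\beta_y,\qquad q=\frac{f_x}{\alpha_2},\\
\varphi(t)=\int_0^t\ee^{(a+c)s}ds,\qquad
\kappa=p\Big(g_x\varphi(T)+q\int_0^T\varphi(t)dt\Big).
\end{gather*}

\begin{assumption}
There are $\alpha_1>0$ and $\alpha_2>f_v$ for which $\kappa<1$.
\end{assumption}

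This covers all five cases of \cite[Assumption 3]{W23}, which go back to \cite{BZ}. Indeed, the choice $\alpha_1=1$, $\alpha_2=1+f_v$ gives
\[
\kappa\le(b_y+\sigma_y+\beta_y)\,(g_x+f_xT)\,\varphi(T).
\]
The first factor is small when $b_y,\sigma_y,\beta_y$ are small, and the second when $f_x,g_x$ are small. The third is small when $T$ is small. It is also small when $k_1$ or $k_2$ is very negative, since $\varphi(T)\le1/|a+c|$ if $a+c<0$. The constants $b_x$ and $f_y$, which must grow in these last two cases, do not occur in $\kappa$.

\begin{assumption}
The functions $\mathcal A$, $\mathcal B_n$ and $\mathcal C_n$ are measurable and grow at most linearly, with arbitrary growth constants.
\end{assumption}

\begin{theorem}[Error estimate]\label{main}
Let Assumptions 1--4 hold. Then \eqref{fbsde} has a unique solution, and there are $h_0\in(0,1]$ and $C$ such that, for $h\le h_0$, the scheme \eqref{scheme} is well defined and
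\begin{equation}\label{est}
\begin{aligned}
&\max_{0\le n<N}\ \sup_{t_n\le t\le t_{n+1}}\big(\E|X_t-X_n^\pi|^2+\E|Y_t-Y_n^\pi|^2\big)\\
&\quad+\sum_{n=0}^{N-1}\int_{t_n}^{t_{n+1}}\E\big(|Z_t-Z_n^\pi|^2+|U_t-U_n^\pi|_\lambda^2+|\Gamma_t-\Gamma_n^\pi|^2\big)dt\le C(h+J).
\end{aligned}
\end{equation}
The constants $h_0$ and $C$ depend only on $T$, $\E|\xi|^2$, $|\gamma|_\lambda$ and the constants in Assumptions 1--3. In particular, they do not depend on $d$, the partition or the networks.
\end{theorem}

Since $h\le h^{1-\epsilon}$ for $h\le1$, this contains both assertions of \cite[Theorem 3.1]{W23}. Neither of the extra conditions imposed there for $\epsilon=0$ is needed. We also do not use the monotonicity of $g$ or the signs of $k_1,k_2$ assumed there.

\begin{remark}\rm
We state the conditions on the jump terms in $L^2(\lambda)$, which is how \cite{W23} uses them. The Lipschitz and growth conditions on $\beta$ are printed there with the square outside the integral over $E$. In that form they say nothing when $\beta$ is odd in $e$ and $\lambda$ is symmetric. The proofs of \cite[Lemmas 4.2 and 4.3]{W23} apply them, through the It\^o isometry, with the square inside.

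Likewise, $\gamma$ is only declared bounded in \cite{W23}, but $\int\gamma^2d\lambda$ appears in the constants of its Lemma 4.2. This integral must in fact be finite for the $\Gamma$-estimate to hold uniformly in the networks. To see this, take $d=1$, $\xi=0$, $b=-x$, $f=-y$, $g=x$ and $\sigma=\beta=0$, so that the solution is zero. Let $\mathcal A=\mathcal B_n=0$ and $\mathcal C_n\equiv u$, with $u$ bounded and supported on a set of finite measure. On a fixed grid, $J$ is a constant times $|u|_\lambda^2$, while the error in $\Gamma$ is $T(\int u\gamma\,d\lambda)^2$. Scaling $u$ forces $\gamma\in L^2(\lambda)$.
\end{remark}

\begin{remark}\rm
Assumption 3 is also implied by the explicit smallness condition $A_0<1$ required in \cite[Theorem 6.2]{W23}. That constant can be written as
\[
A_0=\Big(\frac{b_y}{\lambda_7}+\sigma_y+\beta_y\Big)\Big[(1+\lambda_9)g_x\int_0^T\ee^{B_4s}ds+\frac{f_x}{\lambda_8}\int_0^T\!\!\int_0^T\ee^{B_4(t-s)}ds\,dt\Big],
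\]
with $\lambda_7,\lambda_8,\lambda_9>0$ and $B_4\ge1+2k_1+\sigma_x+\beta_x+\lambda_7+\lambda_8$. Here $\lambda_8\ge f_v$. (The printed lower bound has $f_\Gamma/K_\gamma^2$, with $K_\gamma$ a bound for $|\gamma|$, where absorbing the $\Gamma$-term requires $|\gamma|_\lambda^2f_\Gamma$.) Take $\alpha_1=\lambda_7$ and $\alpha_2=\lambda_8+1$. Since $k_2<0$ in \cite{W23}, we have $a+c\le B_4$. Restricting the double integral to $s<t$ gives $\kappa\le A_0$.
\end{remark}

From here on, Assumptions 1--4 are in force, and $C$ denotes constants with the dependence described in Theorem \ref{main}.

\section{Stability of the coupled FBSDEJs} For a process $S$ and a triple $\Theta=(X,Y,V)$, put
\[
\|S\|^2=\mathop{\rm ess\,sup}_{0\le t\le T}\ee^{ct}\E|S_t|^2,\qquad
\|\Theta\|^2=\|X\|^2+\|Y\|^2+\int_0^T\E|V_t|^2dt .
\]
For an It\^o process, \eqref{ito} shows that the essential supremum is a finite maximum. Let $\mathcal P$ be the Banach space of real predictable processes $\eta$ with $\|\eta\|<\infty$. We study the system with an \emph{input} $\eta\in\mathcal P$ and a \emph{residual} $r$:
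\begin{equation}\label{pert}
\left\{\begin{aligned}
dX_t&=[b(t,X_t,\eta_t)+r_t^b]dt+[\Sigma(t,X_t,\eta_t)+r_t^\Sigma]dM_t,& X_0&=\xi+r^0,\\
dY_t&=-[F(t,X_t,Y_t,V_t)+r_t^F]dt+V_tdM_t,& Y_T&=g(X_T)+r^g .
\end{aligned}\right.
\end{equation}
The process $r_t=(r_t^b,r_t^\Sigma,r_t^F)$ is predictable, and the size $R$ of the residual is given by
\[
R^2=\E|r^0|^2+\E|r^g|^2+\int_0^T\E|r_t|^2dt<\infty .
\]
Equation \eqref{fbsde} is the case $\eta=Y$, $r=0$.

\subsection{The energy estimate} The next lemma and theorem follow the classical contraction method for FBSDEs \cite{An,PT}. The weighted supremum norm is a continuous-time version of those used in \cite{HL,W23}.

\begin{lemma}[Energy estimate]\label{energy}
Let $\Theta$ solve \eqref{pert} with input $\eta$ and zero residual, and let $\Theta'$ solve it with input $\eta'$ and residual $r$. Put $\delta\Theta=\Theta'-\Theta$, $\delta\eta=\eta'-\eta$ and $Q=R(R+\|\delta\Theta\|+\|\delta\eta\|)$. Then
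\begin{equation}\label{en}
\|\delta Y\|^2\le\kappa\|\delta\eta\|^2+CQ,\qquad \|\delta\Theta\|^2\le C\|\delta\eta\|^2+CQ .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta b$, $\delta\Sigma$, $\delta F$ be the differences of the coefficients along the two solutions. In $b$, change first $x$ and then the input. In $F$, change first $y$ and then $(x,v)$. Assumption 1 and Young's inequality give
\begin{align*}
2\,\delta X\cdot\delta b+|\delta\Sigma|^2&\le a|\delta X|^2+p|\delta\eta|^2,\\
2\,\delta Y\,\delta F&\le c|\delta Y|^2+q|\delta X|^2+(1-\nu)|\delta V|^2,
\end{align*}
where $\nu=1-f_v/\alpha_2>0$. Put $m_X(t)=\ee^{ct}\E|\delta X_t|^2$ and $m_Y(t)=\ee^{ct}\E|\delta Y_t|^2$. By \eqref{ito}, for almost every $t$,
\begin{align}
\dot m_X&\le(a+c)m_X+p\|\delta\eta\|^2+\rho,\label{dx}\\
\dot m_Y&\ge-q\,m_X+\nu\,\ee^{ct}\E|\delta V_t|^2-\rho .\label{dy}
\end{align}
Here $\rho(t)=C\,\E\big[|r_t|(|r_t|+|\delta X_t|+|\delta Y_t|+|\delta\eta_t|)\big]$ bounds all terms that contain the residual. By the Cauchy--Schwarz inequality and the boundary conditions,
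\[
\int_0^T\rho\,dt\le CQ,\qquad m_X(0)\le Q,\qquad m_Y(T)\le g_xm_X(T)+CQ .
\]
Integrating \eqref{dx} from $0$ to $t$ yields
\begin{equation}\label{mx}
m_X(t)\le p\,\varphi(t)\|\delta\eta\|^2+CQ .
\end{equation}
Integrating \eqref{dy} from $t$ to $T$ and inserting \eqref{mx} yields
\begin{align*}
m_Y(t)+\nu\int_t^T\ee^{cs}\E|\delta V_s|^2ds&\le g_xm_X(T)+q\int_0^Tm_X(s)ds+CQ\\
&\le\kappa\|\delta\eta\|^2+CQ .
\end{align*}
This and \eqref{mx} prove \eqref{en}.
\end{proof}

\begin{theorem}[Well-posedness and stability]\label{stab}
Equation \eqref{fbsde} has a unique solution $\Theta$, and $\|\Theta\|\le C$. If $\Theta'$ solves \eqref{pert} with input $Y'$ and residual $r$, then
\begin{equation}\label{st}
\|\Theta'-\Theta\|\le CR .
\end{equation}
The constant in \eqref{st} does not depend on $\xi$ and serves for every shorter horizon.
\end{theorem}
\begin{proof}
For $\eta\in\mathcal P$ and $r=0$, the system \eqref{pert} is decoupled, so by \eqref{classical} it has a unique solution. By the first inequality in \eqref{en}, with $Q=0$, the map $\eta\mapsto Y$ is a contraction of $\mathcal P$. Its fixed point gives the unique solution of \eqref{fbsde}.

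Next take $\eta=Y$ and $\eta'=Y'$ in \eqref{en}. The first inequality becomes $(1-\kappa)\|\delta Y\|^2\le CQ$. The second then gives $\|\delta\Theta\|^2\le CR(R+\|\delta\Theta\|)$, and \eqref{st} follows. None of the constants used involves $\xi$. They remain valid on a shorter horizon, since $\kappa$ is nondecreasing in $T$.

Finally, $\Theta'=0$ solves \eqref{pert} with input $0$ and a residual made of $-\xi$ and the negatives of the coefficients at the origin. For this residual $R\le C$, so $\|\Theta\|\le C$.
\end{proof}

\subsection{Time regularity of the states} We now apply \eqref{st} to a restarted equation. Stability in the initial value is the usual source of Lipschitz decoupling fields (see, e.g., \cite{De}), but the field itself is not needed here. Estimating $Y_t-\E[Y_t|\mathcal F_s]$ through a solution that does not see the noise on $(s,t]$ is in the spirit of the decoupling method of \cite{GY,Zhou}.

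\begin{lemma}\label{reg}
For $0\le s<t\le T$, we have $\E|X_t-X_s|^2+\E|Y_t-Y_s|^2\le C(t-s)$.
\end{lemma}
\begin{proof}
The bound for $X$ follows from \eqref{incr}, linear growth and $\|\Theta\|\le C$.

Suppose $t<T$. Use Theorem \ref{stab} to solve \eqref{fbsde} on $[t,T]$ with the initial value $X'_t=X_s$, in the filtration generated by $\mathcal F_s$ and the increments of $(W,\mu)$ after time $t$. Then $Y'_t$ is $\mathcal F_s$-measurable. The stochastic integrals are unchanged in the larger filtration $(\mathcal F_\tau)_{\tau\ge t}$. There $\Theta'$ solves the problem with initial value $X_t$, up to the single residual $r^0=X_s-X_t$. Hence \eqref{st} gives
\[
\E\big|Y_t-\E[Y_t|\mathcal F_s]\big|^2\le\E|Y_t-Y'_t|^2\le C\,\E|X_t-X_s|^2\le C(t-s).
\]
For $t=T$, the same holds with $Y'_T=g(X_s)$. It remains to note that
\[
\E\big|\E[Y_t|\mathcal F_s]-Y_s\big|^2\le\E\Big|\int_s^tF(\tau,\Theta_\tau)d\tau\Big|^2\le(t-s)\int_0^T\E|F(\tau,\Theta_\tau)|^2d\tau ,
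\]
and that the last integral is at most $C$.
\end{proof}

\section{Residual of the time discretization} We next show that the output of the scheme nearly solves \eqref{fbsde}. Assume $h\sqrt{f_y}\le\frac12$. Write $b_n$, $\Sigma_n$, $F_n$ for the coefficients evaluated at $t_n$, $X_n^\pi$, $Y_n^\pi$, $V_n^\pi$, and put
\[
D_n=-F_n\Delta t_n+\int_{t_n}^{t_{n+1}}V_n^\pi\,dM_t .
\]
The last line of \eqref{scheme} says that $Y_{n+1}^\pi$ is a fixed point of a $\frac12$-contraction of $\R$ (a constant map if $\iota=0$) which sends $Y_n^\pi$ to $Y_n^\pi+D_n$. Iterating this map from $Y_n^\pi$ shows that $Y_{n+1}^\pi$ is well defined and $\mathcal F_{t_{n+1}}$-measurable, and that $|Y_{n+1}^\pi-Y_n^\pi|\le2|D_n|$. Consequently
\begin{equation}\label{step}
|Y_{n+1}^\pi-Y_n^\pi-D_n|\le2\sqrt{f_y}\,\Delta t_n|D_n| .
\end{equation}
By Assumption 4 and induction, all variables of the scheme are square integrable. Thus
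\[
K_n=\Delta t_n\,\E\big(1+|X_n^\pi|^2+|Y_n^\pi|^2+|V_n^\pi|^2\big),\qquad K=\sum_{n=0}^{N-1}K_n
\]
are finite. No uniform bound on them is assumed.

Define the interpolant $\bar\Theta=(\bar X,\bar Y,\bar V)$ by $\bar X_0=\xi$, $\bar Y_0=Y_0^\pi$ and
\[
d\bar X_t=b_ndt+\Sigma_ndM_t,\qquad d\bar Y_t=-F_ndt+V_n^\pi dM_t,\qquad \bar V_t=V_n^\pi\qquad\text{on }(t_n,t_{n+1}].
\]
We use $F_n$ for both values of $\iota$, so that $\bar Y$ is adapted. For $\iota=1$ this removes the accumulated defects \eqref{step} from $Y^\pi$, as is done with cumulative residuals in \cite{RSZ,FG}.

\begin{lemma}[Residual estimate]\label{cons}
For $0\le n\le N$,
\begin{equation}\label{nodes}
\bar X_{t_n}=X_n^\pi,\qquad \E|\bar Y_{t_n}-Y_n^\pi|^2\le ChK .
\end{equation}
Moreover, $\bar\Theta$ solves \eqref{pert} with input $\bar Y$ and a residual satisfying $R^2\le2J+ChK$.
\end{lemma}
\begin{proof}
By \eqref{incr} and linear growth,
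\begin{equation}\label{cell}
\E|\bar X_t-\bar X_{t_n}|^2+\E|\bar Y_t-\bar Y_{t_n}|^2\le CK_n,\qquad t_n\le t\le t_{n+1}.
\end{equation}
In particular $\E|D_n|^2\le CK_n$, because $D_n=\bar Y_{t_{n+1}}-\bar Y_{t_n}$. The identity for $\bar X$ in \eqref{nodes} is immediate. Summing \eqref{step} and using the Cauchy--Schwarz inequality, we get
\[
\E|\bar Y_{t_n}-Y_n^\pi|^2\le4f_y\sum_j(\Delta t_j)^2\,\sum_j\E|D_j|^2\le ChK .
\]

The boundary residuals of $\bar\Theta$ are $r^0=0$ and $r^g=\bar Y_T-g(X_N^\pi)$. By \eqref{nodes}, $\E|r^g|^2\le2J+ChK$. On $(t_n,t_{n+1}]$ the remaining residuals are
\[
r_t=\big(b_n-b(t,\bar X_t,\bar Y_t),\ \Sigma_n-\Sigma(t,\bar X_t,\bar Y_t),\ F_n-F(t,\bar X_t,\bar Y_t,V_n^\pi)\big).
\]
The two values of $F$ have the same last argument. Hence Assumptions 1 and 2, together with \eqref{nodes} and \eqref{cell}, give
\[
\E|r_t|^2\le C\big(h+\E|\bar X_t-X_n^\pi|^2+\E|\bar Y_t-Y_n^\pi|^2\big)\le C(h+K_n+hK).
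\]
Since $\sum_n\Delta t_nK_n\le hK$ and $T\le K$, integration yields $\int_0^T\E|r_t|^2dt\le ChK$.
\end{proof}

\section{Error estimate for the deep learning approximation} We now prove Theorem \ref{main}. Existence and uniqueness are contained in Theorem \ref{stab}. Let $h\sqrt{f_y}\le\frac12$, and let $\mathcal E$ be the left-hand side of \eqref{est} without the $\Gamma$-term. It is finite, because the scheme is square integrable. Since $|\Gamma_t-\Gamma_n^\pi|\le|\gamma|_\lambda|U_t-U_n^\pi|_\lambda$, it is enough to bound $\mathcal E$.

For $t_n\le t\le t_{n+1}$, write
\[
Y_t-Y_n^\pi=(Y_t-Y_{t_n})+(Y_{t_n}-\bar Y_{t_n})+(\bar Y_{t_n}-Y_n^\pi),
\]
and split $X_t-X_n^\pi$ in the same way. The three terms are controlled by Lemma \ref{reg}, by $\|\Theta-\bar\Theta\|$ and by \eqref{nodes}, respectively. The integral part of $\mathcal E$ equals $\int_0^T\E|V_t-\bar V_t|^2dt$. Therefore, by \eqref{st} and Lemma \ref{cons},
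\begin{equation}\label{last}
\mathcal E\le C\big(h+\|\Theta-\bar\Theta\|^2+hK\big)\le C(h+J+hK).
\end{equation}
On the other hand, $|V_n^\pi|^2\le2|V_t|^2+2|V_t-V_n^\pi|^2$, and likewise for $X$ and $Y$. Taking expectations, integrating over $(t_n,t_{n+1}]$ and summing, we find
\[
K\le T+C\|\Theta\|^2+C\mathcal E\le C(1+\mathcal E).
\]
Inserting this in \eqref{last} gives
\[
\mathcal E\le C_1(h+J)+C_1h\,\mathcal E ,
\]
where $C_1$ has the same dependence as $C$. Choose $h_0\in(0,1]$ with $h_0\sqrt{f_y}\le\frac12$ and $C_1h_0\le\frac12$. For $h\le h_0$ we obtain $\mathcal E\le2C_1(h+J)$, which proves Theorem \ref{main}. \hfill$\square$

\section{Concluding remarks} The order $h$ in \eqref{est} cannot be improved. For $d=1$, $b=f=\beta=0$, $\sigma=1$ and $g(x)=x$, the choice $\mathcal A(x)=x$, $\mathcal B_n=1$, $\mathcal C_n=0$ has zero loss, while the left-hand side of \eqref{est} equals $2h$.

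The regularity of $Z$ plays no role because the numerical control is already piecewise constant, so interpolating it creates no residual. If the exact control is poorly approximated by step processes, then \eqref{est} shows that the loss must be correspondingly large. Regularity results such as those of \cite{BE} therefore belong to the separate question of how small $J$ can be made, on which neither Theorem \ref{main} nor \cite[Theorem 3.1]{W23} makes a claim.

\end{document}
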